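# Multiway Cuts and the Dimension of the Spectral Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small a multiway normalized cut (*MNCut*) spectral clustering finds on an arbitrary similarity matrix, and show that the answer depends on the dimension in which $K$-means is run. Let $\mu_K$ be the $K$-th smallest eigenvalue of the Laplacian. No method can guarantee an average cluster conductance below order $\sqrt{\mu_K\log K}$. We prove that $K$-means on the $K$ leading eigenvectors misses this benchmark by a factor of order exactly $K$ in the worst case, even when solved to optimality. In contrast, every local optimum of $K$-means on $O(\log K)$ random combinations of the same eigenvectors is within a factor $O(\log K)$ of it. These statements need no eigengap, and assume only that no node has a share of the volume below $K^{-O(K)}$. Thus random projection, so far used in $K$-means to save time, improves the worst case dependence on $K$ exponentially.

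## 1 Introduction

Spectral clustering maps the data to $R^K$ with $K$ eigenvectors and groups the images, usually by $K$-means. Meilă and Xu [14] asked what this procedure optimizes. They showed that at a *perfect* similarity matrix, whose leading eigenvectors are piecewise constant, it optimizes two criteria at once: the *MNCut* and the coherence of the clusters. They left open what happens far from such matrices.

Later work falls into two groups. One analyzes $K$-means, assuming that a well separated clustering exists [17, 5, 11]. The other covers every matrix and finds clusters of conductance $O(\sqrt{\mu_K\log K})$, but replaces $K$-means by a specially designed rounding [6, 9, 7]. Lee, Oveis Gharan and Trevisan [6] asked whether $K$-means itself can be analyzed in the second setting.

We determine whether $K$-means can compete with those roundings. First, we prove that it can, up to a logarithm, if the spectral mapping is projected at random to $O(\log K)$ dimensions. The result extends to an algorithm that computes no eigenvectors. Second, we prove that without the projection it cannot, and we find its worst case up to a constant factor. Third, we conclude that coherence and cut can conflict sharply at the exact optimum, and that giving up a small fraction of the coherence nearly removes the conflict.

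When every node has at least a $K^{-O(K)}$ share of the volume, the results are as follows.

| Method | Worst case of $MNCut/K$ |
|---|---|
| any method [6] | $\Omega(\sqrt{\mu_K\log K})$ |
| $K$-means on $O(\log K)$ random combinations (theorem 4) | $O(\log K\cdot\sqrt{\mu_K\log K})$ |
| $K$-means on the $K$ eigenvectors (theorems 8, 9) | $\Theta(K\cdot\sqrt{\mu_K\log K})$ |

## 2 Spectral clustering by $K$-means – notation and earlier results

Let $S$ be a symmetric nonnegative matrix indexed by a set $V$ of $n$ points, with positive *volumes* $D_i=\sum_jS_{ij}$. Put
$$P_{ij}=S_{ij}/D_i,\qquad \pi_i=D_i\Big/\sum_jD_j,\qquad w_{ij}=\pi_iP_{ij}=w_{ji}.$$
For scalar or vector valued functions on $V$, write $\langle f,g\rangle_\pi=\sum_i\pi_i\langle f_i,g_i\rangle$. The eigenvalues of $I-P$ are $0=\mu_1\le\dots\le\mu_n\le2$, and $v^1\equiv1,v^2,\dots,v^n$ is a corresponding $\pi$-orthonormal eigenbasis.

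Throughout, $2\le K\le n$, and
$$\Lambda=\log\frac1{\min_i\pi_i},\qquad H=K\log K+\Lambda .$$
For equal volumes, $\Lambda=\log n$. In bounds, $C$ and $c$ denote positive absolute constants that may change from line to line.

**The multiway cut** A clustering $\Delta=\{C_1,\dots,C_K\}$ is a partition of $V$ into nonempty sets. Let
$$p_k=\pi(C_k),\qquad Q_k=\sum_{i\notin C_k,\,j\in C_k}w_{ij},\qquad \phi_k=Q_k/p_k\le1 .$$
Then $\phi_k$ is the conductance of $C_k$, and $MNCut(\Delta)=\sum_k\phi_k$. It is shown in [14] that $MNCut(\Delta)\ge l(K)=\mu_1+\dots+\mu_K$. The difference is called $gap(\Delta)$. It vanishes in the perfect case, when $v^1,\dots,v^K$ are constant on each cluster.

**The distortion** For a mapping $y:V\to R^d$, let $c_k=p_k^{-1}\sum_{i\in C_k}\pi_iy_i$ be the centroids, and put $\bar y_i=c_k$ for $i\in C_k$. We measure coherence by the $K$-means cost
$$dist_y(\Delta)=\sum_i\pi_i|y_i-\bar y_i|^2 .$$
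Points are weighted by volume, as in [3, 17, 11]. The standard algorithm minimizes the distortion of the *spectral mapping* $x_i=(v_i^1,\dots,v_i^K)$ of [13], which satisfies $\sum_i\pi_ix_ix_i^T=I$.

**Local optima** A *move* replaces one centroid by any point of $R^d$, possibly itself, and then assigns every point to the nearest of the $K$ centers. This is the swap step of [4] with unrestricted candidates. Its *gain* is the resulting decrease in cost.

Let $\epsilon_y(\Delta)\ge0$ be the supremum of the gains. We call $\Delta$ a *local optimum* if $\epsilon_y(\Delta)=0$. After a move, recomputing centroids and refilling empty clusters with singletons cannot increase the cost. Hence every minimizer of $dist_y$ is a local optimum.

**Guarantees for arbitrary matrices** There are always $\Omega(K)$ disjoint sets of conductance $O(\sqrt{\mu_K\log K})$ [6, 9], and Li [7] recently obtained exactly $K$ such sets. This order cannot be improved. In the noisy hypercubes of [6, section 4.4], every set with $\pi(A)\le2/K$ has conductance $\Omega(\sqrt{\mu_K\log K})$. At least half the clusters of any clustering are this small, so on these matrices
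$$MNCut(\Delta)\ge cK\sqrt{\mu_K\log K}\quad\text{for all }\Delta. \tag{1}$$

**Random projections** Projection to $O(\log K)$ dimensions is used in [6] before a random geometric partition. Running $K$-means on a few filtered random vectors was proposed as a fast substitute for spectral clustering in [8, 19, 10]. The analysis of Macgregor [10] uses $O(\log K)$ vectors and assumes well separated clusters. We need the following theorem of Makarychev, Makarychev and Razenshteyn.

**Theorem 1 (Projections preserve distortion)** [12, theorem 1.3] *There is an absolute constant $C_0$ with the following property. Let $0<\eta\le1/5$ and $d=\lceil C_0\eta^{-2}\log K\rceil$. Let $R$ be a $d\times n$ matrix of independent $N(0,1/d)$ entries, and let $z:V\to R^n$. With probability at least $0.9$, every clustering with at most $K$ clusters satisfies*
$$(1+\eta)^{-1}dist_z\le dist_{Rz}\le(1+\eta)\,dist_z .$$

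In [12] this is stated for unweighted points and $k$ clusters, with $d=O(\eta^{-2}\log(k/\eta\delta))$ for failure probability $\delta$. A union bound covers all $k\le K$. Since $d$ does not depend on the number of points, weights follow by replacing each point with proportionally many nearby copies and passing to the limit.

### 2.1 Two lemmas about local optima

Let $r_k=\min_{k'\ne k}|c_k-c_{k'}|$. The *separation* of $C_k$ is
$$g_k=p_kr_k^2 .$$
It is the cost of sending all of $C_k$ to the nearest other centroid. The next two lemmas hold for every mapping $y:V\to R^d$ and every clustering with $K$ clusters. In both, $\epsilon=\epsilon_y(\Delta)$. They are proved in appendix A.

**Lemma 2 (Separated clusters have small cuts)**
$$\sum_kg_k\phi_k^2\le162\,d\,\langle(I-P)y,\bar y\rangle_\pi+168\,dK\epsilon .$$

**Lemma 3 (Unexplained variance forces separation)** *Let $u$ be a unit vector with $\sigma^2=\sum_i\pi_i\langle y_i-\bar y_i,u\rangle^2>0$. Let $N\ge K$ satisfy $\|y\|_\pi^2\le N\sigma^2$. Then for every $k$,*
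$$g_k+\epsilon\ge\frac{c\,\sigma^2}{K\log N+\Lambda}.$$

The proof of lemma 2 tests a cluster against one step of the random walk, in the spirit of the evolving set proofs of Cheeger's inequality [16, 15]. That local optimality keeps points away from cluster boundaries was observed, for single point moves, in [18].

The dimension matters twice. It is a factor in lemma 2. In lemma 3, the best direction has $\sigma^2\ge dist_y/d$.

## 3 In $\log K$ dimensions, $K$-means nearly attains the best possible bound

We allow weights on the eigenvectors. A *filter* is a sequence $h_1\ge\dots\ge h_n\ge0$ with $h_K\ge h_1/2$, scaled so that $\sum_jh_j^2=K$. It defines a mapping and a typical eigenvalue,
$$x_i^h=(h_1v_i^1,\dots,h_nv_i^n),\qquad \bar\mu=\Big(\frac1K\sum_jh_j^2\mu_j^2\Big)^{1/2}.$$
The *standard filter* consists of $K$ ones followed by zeros. It gives the spectral mapping, with $\bar\mu\le\mu_K$. The following theorem is the main result.

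**Theorem 4 (Projected spectral clustering)** *Let $S$ be any similarity matrix, let $h$ be a filter, and let $\frac1{5K}\le\eta\le\frac15$. Take $d$ and $R$ as in theorem 1, and put $y_i=Rx_i^h$. With probability at least $0.8$, every clustering with $K$ clusters satisfies*
$$MNCut(\Delta)\le C\,d\,\sqrt{KH\,\big(\bar\mu+\epsilon_y(\Delta)\big)}. \tag{2}$$

For the standard filter and $\eta=1/5$, every local optimum therefore has
$$\frac{MNCut(\Delta)}K\le C\log K\,\sqrt{\mu_K\Big(\log K+\frac\Lambda K\Big)}.$$
When $\Lambda=O(K\log K)$, this is within $O(\log K)$ of (1). The bound applies to the partition exactly as $K$-means returns it, with no sweep, merging or discarding of clusters.

The theorem has three consequences, which hold on the same event of probability $0.8$. The first carries the bicriterial property of [14] to all matrices.

**Corollary 5 (Coherence and cut together)** *For the standard filter, a minimizer $\Delta$ of $dist_y$ satisfies*
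$$dist_x(\Delta)\le(1+\eta)^2\min_{|\Delta'|=K}dist_x(\Delta')\qquad\text{and}\qquad MNCut(\Delta)\le C\eta^{-2}\log K\sqrt{KH\mu_K}.$$
*If $S$ is perfect, then $\Delta$ is the perfect clustering.*

The second concerns the power method algorithm of [10].

**Corollary 6 (No eigenvectors are needed)** *Let $\eta=1/5$, and let $t\ge1$ be an integer with $t\mu_K\le1$. Form the coordinates of $y$ by applying $(\frac{I+P}2)^t$ to $d=O(\log K)$ independent vectors with independent $N(0,1/\pi_i)$ entries. Then every local optimum of $dist_y$ satisfies*
$$MNCut(\Delta)\le C\log K\sqrt{KH\,\frac{\log(en/K)}t}.$$

The third shows that $K$-means need not be solved exactly.

**Corollary 7 (Local search)** *Let $\eta=1/5$ and $\epsilon_0>0$. From any clustering with $K$ clusters, at most $20K/\epsilon_0$ moves lead to a clustering of no larger distortion $dist_y$ that satisfies (2) with $\epsilon_0$ in place of $\epsilon_y(\Delta)$. Each move is found with polynomially many arithmetic operations.*

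## 4 In $K$ dimensions, $K$-means loses a factor $K$

One might expect the full spectral mapping to be at least as good as its projection. The next theorem shows that it can be much worse.

**Theorem 8 (The most coherent clustering can have a large cut)** *Let $K\ge8$ be a multiple of $4$, let $0<\phi\le1$, and let $\Lambda_0\ge C\log(K/\phi)$. There is a matrix $S$ with positive entries such that:*

1. *$\Lambda\le\Lambda_0$ and $0<\mu_2=\dots=\mu_K<\mu_{K+1}$;*
2. *$l(K)\le C\phi^2/(K\log K+\Lambda_0)$;*
3. *$dist_x$ has a unique minimizer $\Delta$ among clusterings with $K$ clusters, and $MNCut(\Delta)\ge cK\phi$.*

*In particular, $MNCut(\Delta)\ge cK\sqrt{H\,l(K)}$. Moreover, $S$ can be chosen so that another clustering with $K$ clusters has $gap/l(K)$ as small as desired.*

Take $\phi=1$ and $\Lambda_0=C\log K$, so that $n$ is polynomial in $K$. Exact $K$-means on the eigenvectors returns a clustering with $MNCut\ge cK$, within a constant of the largest possible value. On the same matrix, theorem 4 gives $MNCut\le C\log K$ after the projection.

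The construction combines two effects. Most of the eigenvectors spread their variance so thinly that a new center can explain only $O(1/H)$ of it. As a result, $K$-means spends half of its centers on clusters of very small volume. The boundary of each small cluster then lies in about $K/4$ orthogonal directions, so shifting its center captures too little of the boundary to be worthwhile.

The same two lemmas show that no example is worse.

**Theorem 9 (Theorem 8 is sharp)** *For every $S$, every local optimum of $dist_x$ with $K$ clusters satisfies $MNCut(\Delta)\le CK\sqrt{H\,l(K)}$.*

The worst case of the standard algorithm is therefore of order $\min\{K,\,K\sqrt{H\,l(K)}\}$. This holds jointly in $K$, $\Lambda$ and $l(K)$, over the range of theorem 8.

## 5 Discussion

At a perfect matrix, coherence and *MNCut* select the same clustering. Theorem 8 shows how far this agreement can break down: the most coherent clustering can have an almost maximal cut while another clustering has almost no gap. Corollary 5 shows that accepting a fixed fraction more distortion brings the cut within a logarithm of the best general bound, provided $\Lambda=O(K\log K)$.

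Three limits should be stated. First, a factor $\log K$ remains between (1) and (2), and we do not know how much of it is necessary. The proof shows that it comes from at most $64\,dist_y(\Delta)$ clusters. At a local optimum the others have total conductance $O(K\sqrt{d\bar\mu})$, which is the order in (1).

Second, the bounds are informative only when the leading eigenvalues are small. For fixed $K$, theorem 8 shows that the standard algorithm cannot avoid a dependence on $\Lambda$. We have not treated mappings with normalized rows.

Third, a fixed point of Lloyd's iteration need not be a local optimum in our sense. Take four points of unit volume on a path, with edge weights $\kappa,\frac12,\kappa$ and the remaining volume on the diagonal. For small $\kappa$, cutting the middle edge is a fixed point with $MNCut=\frac12$, although $\mu_2=O(\kappa)$.

## A Proofs of lemmas 2 and 3

Assigning points to their nearest centers is at least as cheap as any other assignment, including a fractional one. So if one centroid is replaced and the points are assigned in any way, the cost changes by at least $-\epsilon$.

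**Proof of lemma 2** Define
$$W_{ik}=\sum_{j\in C_k}w_{ij}\le\pi_i,\qquad m_{ik}=|y_i-c_k|^2-|y_i-\bar y_i|^2,\qquad F_k=\sum_{i\notin C_k}W_{ik}m_{ik}.$$
Note that $m_{ik}=0$ for $i\in C_k$. Expanding the squares and using the symmetry of $w$,
$$\sum_kF_k=\sum_{i,j}w_{ij}\big(|y_i-\bar y_j|^2-|y_i-\bar y_i|^2\big)=2\langle(I-P)y,\bar y\rangle_\pi . \tag{3}$$

Fix $k$, a unit vector $u$ and $t\ge0$. Split $V\setminus C_k$ into $O^+$ and $O^-$ according to the sign of $\langle y_i-c_k,u\rangle$, breaking ties arbitrarily. Replace $c_k$ by $c_k\pm tu$. Assign to this center all of $C_k$, together with weight $W_{ik}$ of each $i\in O^\pm$. The change in cost is
$$p_kt^2+\sum_{i\in O^\pm}W_{ik}\big(m_{ik}-2t|\langle y_i-c_k,u\rangle|+t^2\big)\ge-\epsilon .$$
Let $A(u)=\sum_{i\notin C_k}W_{ik}|\langle y_i-c_k,u\rangle|$. Adding the two inequalities and using $Q_k\le p_k$ gives
$$3p_kt^2-2tA(u)+F_k\ge-2\epsilon .$$
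With $t=A(u)/(3p_k)$ this becomes $A(u)^2\le3p_k(F_k+2\epsilon)$.

For $u$ uniform in $\{\pm d^{-1/2}\}^d$, Khintchine's inequality gives $E|\langle z,u\rangle|\ge|z|/\sqrt{3d}$ for every $z$. Taking the sign vector that maximizes $A(u)$, we find that $Z=\sum_{i\notin C_k}W_{ik}|y_i-c_k|$ satisfies
$$Z^2\le9d\,p_k(F_k+2\epsilon). \tag{4}$$

Let $\beta$ be the $\pi$-mass of the points outside $C_k$ that lie within $r_k/3$ of $c_k$. Each of them is at least $2r_k/3$ from its own centroid. Reassigning them shows that $\beta r_k^2/3\le\epsilon$. The remaining points give $Z\ge(Q_k-\beta)_+r_k/3$. Since $Q_k^2\le(Q_k-\beta)_+^2+2Q_k\beta$, inequality (4) yields
$$g_k\phi_k^2=\frac{Q_k^2r_k^2}{p_k}\le\frac{9Z^2}{p_k}+2\beta r_k^2\le81d(F_k+2\epsilon)+6\epsilon .$$
Sum over $k$ and apply (3). Q.E.D.

**Proof of lemma 3** Rescale so that $\sigma=1$, and let $f_i=\langle y_i-\bar y_i,u\rangle$. Then $|f_i|\le e^{\Lambda/2}$ and $p_k|c_k|^2\le N$.

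Let $\mathcal B$ be the family of nonempty sets of the form
$$B=\{\pm f>t\}\cap\bigcup_{k\in I}C_k,\qquad t>0,$$
where $I$ is either a single index or a set $\{k:|c_k|\le s\}$. This family has at most $4Kn$ members. For $B\in\mathcal B$ with centroid $z_B$, define
$$\Gamma(B)=\sum_{i\in B}\pi_i\big(|y_i-\bar y_i|^2-|y_i-z_B|^2\big),\qquad \Gamma=\max_{B\in\mathcal B}\Gamma(B).$$

If $B\subseteq C_k$, then $\Gamma(B)=\pi(B)|z_B-c_k|^2$. In particular $\Gamma>0$. For any $B\in\mathcal B$ with threshold $t$, the set $B_k=B\cap C_k$ is empty or lies in $\mathcal B$. Hence
$$\pi(B_k)\le\frac\Gamma{t^2},\qquad \Big|\sum_{i\in B_k}\pi_i(y_i-c_k)\Big|\le\sqrt{\Gamma\,\pi(B_k)}\le\frac\Gamma t . \tag{5}$$

*Step 1: the far tails of all clusters can share one center.* Let $B=\{f>t\}\cap\bigcup_{k:\,4K|c_k|\le t}C_k$. The centroid of $B$ is at least as good a center as $tu$, so
$$\Gamma\ge\sum_k\sum_{i\in B_k}\pi_i\big(2tf_i-|tu-c_k|^2-2\langle y_i-c_k,c_k\rangle\big).$$
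Here $|tu-c_k|\le9t/8$. By (5), the right side is at least
$$\frac{t^2}2\pi(B)-2K\cdot\frac t{4K}\cdot\frac\Gamma t .$$
Therefore
$$\pi(B)\le3\Gamma/t^2. \tag{6}$$
The same holds with $-f$ in place of $f$.

*Step 2: $\Gamma$ is large.* We have
$$1=\sum_k\int_0^\infty2t\,\pi(C_k\cap\{|f|>t\})\,dt .$$
Put $t_k=\sqrt{\Gamma/p_k}$ and split the $k$-th integral into three ranges.

- The range $t\le t_k$ contributes at most $\Gamma$.
- By (5), the range $t_k<t<4K|c_k|$ contributes at most $4\Gamma\log_+(4K\sqrt{N/\Gamma})$.
- In the remaining range, $t\ge4K|c_k|$, and we may assume $\sqrt\Gamma\le t\le e^{\Lambda/2}$. By (6), all clusters together contribute at most $6\Gamma(\Lambda+\log_+(1/\Gamma))$.

With $H'=K\log N+\Lambda$, this gives $1\le C\Gamma(H'+K\log_+(1/\Gamma))$. Since $\log_+(1/\Gamma)\le\log K+(K\Gamma)^{-1/2}$ and $K\le2H'$, we get $1\le C(\Gamma H'+\sqrt{\Gamma H'})$. Thus $\Gamma\ge c/H'$.

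*Step 3: any center could be moved to collect $\Gamma$.* Let $B$ attain $\Gamma$, and let $c_{k'}$ be the other centroid nearest to $c_k$. Replace $c_k$ by $z_B$, assign $B$ to it, and send $C_k\setminus B$ to $c_{k'}$. The cost changes by
$$-\Gamma+\pi(C_k\setminus B)\,r_k^2+2\Big\langle\sum_{i\in C_k\setminus B}\pi_i(y_i-c_k),\;c_k-c_{k'}\Big\rangle .$$
The inner sum is minus the corresponding sum over $B_k$. By (5), the change is at most
$$-\Gamma+g_k+2\sqrt{\Gamma g_k}\le-\Gamma/2+3g_k .$$
Hence $\Gamma\le6g_k+2\epsilon$. Q.E.D.

## B Proofs of theorem 4, its corollaries, and theorem 9

**Proof of theorem 4** We have $E\|y\|_\pi^2=K$ and $E\|(I-P)y\|_\pi^2=K\bar\mu^2$. By Markov's inequality, with probability at least $0.8$ the conclusion of theorem 1 holds for $z=x^h$, and also
$$\|y\|_\pi^2\le20K,\qquad\|(I-P)y\|_\pi^2\le20K\bar\mu^2 .$$
Fix such an $R$ and any $\Delta$, and write $\epsilon=\epsilon_y(\Delta)$. Since $\|\bar y\|_\pi\le\|y\|_\pi$, lemma 2 gives
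$$\sum_kg_k\phi_k^2\le CdK(\bar\mu+\epsilon). \tag{7}$$

Let $J=\{k:g_k<1/16\}$ and $j=|J|$. By (7) and Cauchy–Schwarz,
$$\sum_{k\notin J}\phi_k\le CK\sqrt{d(\bar\mu+\epsilon)}.$$
This is within the bound (2), because $K\le2H$. It remains to treat $J$, so assume $j\ge1$.

*Poorly separated clusters imply distortion.* Let each $k\in J$ point to a nearest other centroid. Color all indices red or blue at random, and keep the red members of $J$ that point to a blue index. For some coloring this gives a set $J'\subseteq J$ of size $j'\ge j/4$ whose members all point outside $J'$.

Merge each cluster of $J'$ into its target. The result $\Delta'$ has $K-j'$ clusters, and
$$dist_y(\Delta')\le dist_y(\Delta)+j'/16 .$$
The centroids of $\Delta'$ under $x^h$ span at most $K-j'$ dimensions. The second moment matrix of $x^h$ is $\operatorname{diag}(h_1^2,\dots,h_n^2)$. By the Eckart–Young theorem and the condition $h_K\ge h_1/2$,
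$$dist_{x^h}(\Delta')\ge\sum_{s>K-j'}h_s^2\ge\frac{j'}K\Big(Kh_K^2+\sum_{s>K}h_s^2\Big)\ge\frac{j'}4 .$$
Theorem 1 gives $dist_y(\Delta')\ge j'/8$. Therefore
$$dist_y(\Delta)\ge j'/16\ge j/64 .$$

*Distortion implies separation.* Some coordinate axis $u$ of $R^d$ has $\sigma^2\ge j/(64d)$. Apply lemma 3 with $N=1280Kd$. Since $\eta\ge1/(5K)$, we have $\log N\le C\log K$. So there is an absolute $c'>0$ such that
$$g_k+\epsilon\ge2\theta\quad\text{for all }k,\qquad\text{where }\theta=\frac{c'j}{dH}.$$

If $\epsilon\le\theta$, then $\sum_{k\in J}1/g_k\le j/\theta=dH/c'$. By (7) and Cauchy–Schwarz,
$$\sum_{k\in J}\phi_k\le Cd\sqrt{KH(\bar\mu+\epsilon)}.$$
If $\epsilon>\theta$, then $j\le dH\epsilon/c'$, and
$$\sum_{k\in J}\phi_k\le j\le\sqrt{Kj}\le C\sqrt{dKH\epsilon}.$$
In both cases (2) follows. Q.E.D.

**Proof of corollary 5** Let $\Delta^*$ minimize $dist_x$. By theorem 1,
$$dist_x(\Delta)\le(1+\eta)\,dist_y(\Delta)\le(1+\eta)\,dist_y(\Delta^*)\le(1+\eta)^2dist_x(\Delta^*).$$
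The bound on the cut is (2) with $\epsilon_y=0$. If $S$ is perfect, $x$ takes exactly $K$ values, and the perfect clustering is the only one with $K$ clusters and zero distortion. Q.E.D.

**Proof of corollary 6** A vector with independent $N(0,1/\pi_i)$ entries has independent standard normal coefficients in the basis $v^1,\dots,v^n$. So, up to a scale factor, $y$ is the mapping of theorem 4 with $h_j$ proportional to $\tilde h_j=(1-\mu_j/2)^t$. Scaling does not affect local optimality.

We have $\tilde h_1=1$ and $\tilde h_K\ge1-t\mu_K/2\ge1/2$. Hence $h$ is a filter, and $\sum_j\tilde h_j^2\ge K/4$. Let $\theta=(2+\log(n/K))/t$. If $\mu_j>\theta$, then
$$\tilde h_j^2\mu_j^2\le\mu_j^2e^{-t\mu_j}\le\theta^2e^{-t\theta}\le\theta^2K/n .$$
It follows that $\bar\mu^2\le5\theta^2$. Now apply (2). Q.E.D.

**Proof of corollary 7** The proof of (2) uses $\epsilon$ only as an upper bound on the gains of the following moves:

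- reassignment with the centroids unchanged;
- the shifts $c_k\to c_k\pm\frac{A(u)}{3p_k}u$, for the $2^d=K^{O(1)}$ sign vectors $u$;
- the relocations $c_k\to z_B$, for $B$ in the families $\mathcal B$ of the $d$ coordinate axes.

While one of these gains more than $\epsilon_0$, perform it, refill any empty clusters, and recompute the centroids. The distortion starts at no more than $20K$, so this happens at most $20K/\epsilon_0$ times. Q.E.D.

**Proof of theorem 9** Averaging over clusters is an orthogonal projection for $\langle\cdot,\cdot\rangle_\pi$. Hence
$$\langle(I-P)x,\bar x\rangle_\pi=\sum_{k\le K}\mu_k\|\bar v^k\|_\pi^2\le l(K).$$
Lemma 2 with $d=K$ gives $\sum_kg_k\phi_k^2\le162K\,l(K)$.

We claim that all separations are at least $c/H$. This is clear if they are all at least $1/2$. Otherwise let $g_k<1/2$, and let $u$ be a unit vector orthogonal to the $K-1$ centroids other than $c_k$. Then
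$$\sum_i\pi_i\langle\bar x_i,u\rangle^2=p_k\langle c_k,u\rangle^2\le g_k,\qquad \sum_i\pi_i\langle x_i,u\rangle^2=1 .$$
So $\sigma^2\ge1/2$, and lemma 3 with $N=2K$ proves the claim.

By Cauchy–Schwarz, $MNCut(\Delta)^2\le162K\,l(K)\sum_k1/g_k\le CK^2H\,l(K)$. Q.E.D.

## C Proof of theorem 8

Write $K=4m$ and $H_0=K\log K+\Lambda_0$. We construct a weighted point set, find its optimal clustering, and then build a matrix whose spectral mapping is this point set.

**Lemma 10 (Variance that no center can explain)** *There is an absolute constant $C_1\ge1$ such that, with $\gamma=C_1/H_0$, the following holds for every $s\in[2,3]$. There is a finitely supported random vector $z\in R^{3m-1}$ with $Ez=0$, $Ezz^T=\frac s{2m}I$ and $\Pr(z=0)\ge2/3$, such that*
$$|E[z1_B]|^2\le\gamma\Pr(B)\quad\text{for every event }B, \tag{8}$$
$$2m\,E\big(2\langle z,\zeta\rangle-|\zeta|^2-\tfrac1{128}\big)_+\le\gamma\min(|\zeta|^2,1)\quad\text{for every }\zeta. \tag{9}$$
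*Every value of $z$ has probability at least $4^{-\Lambda_0/4}m^{-C}$.*

**Proof** Let $T=\lceil\log_{16}m\rceil$ if $\Lambda_0\le K\log K$, and let $T=\lfloor\Lambda_0/4\rfloor$ otherwise. In the first case $mT\ge cH_0$, and in the second $T\ge cH_0$.

Let $\chi$ be a vector of $6$-wise independent unbiased signs, uniform on a sample space of size at most $m^C$ [1]. Independently of $\chi$, choose scale $t$ with probability $4^{-t}$ for $t=1,\dots,T$, and set
$$z=\sqrt{\frac s{2mT}}\;2^t\chi .$$
With the remaining probability set $z=0$. The claims about the moments and the probabilities are immediate.

Let $u$ be a unit vector and $\beta=\Pr(B)$. Since $E\langle\chi,u\rangle^4\le3$, Hölder's inequality at each scale gives
$$E[\langle z,u\rangle1_B]\le\frac C{\sqrt{mT}}\sum_{t=1}^T2^{t/2}\min(\beta,4^{-t})^{3/4}\le C\sqrt{\frac\beta{mT}}. \tag{10}$$
The last step sums two geometric series that meet at $4^{-t}\approx\beta$. This proves (8).

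For (9), put $\rho=|\zeta|^2+1/128$. In the second case, apply (10) to the event on which the bracket is positive, and maximize over $\beta$. The left side of (9) is then at most $C|\zeta|^2/(T\rho)$, which suffices.

In the first case, use $(X-\rho)_+\le X^6/\rho^5$ together with
$$E\langle z,\zeta\rangle^6\le C|\zeta|^6\frac{16^T}{(mT)^3},\qquad16^T\le16m .$$
The left side of (9) is then at most $C|\zeta|^6/(mT\rho^5)$, which also suffices. Q.E.D.

**The points** Since $\Lambda_0\ge C\log(K/\phi)$ with $C$ large, we may assume $\gamma\le10^{-5}$. Set
$$\theta=16\gamma,\qquad q=400\theta,\qquad b=\frac{\phi\gamma}m,\qquad\delta=\frac{8b}q=\frac\phi{800m}.$$
Let $\mathcal E=\{\pm e_1,\dots,\pm e_m\}\subset R^m$. For each $a\in\mathcal E$ we create the following points, with positions $X_i\in R^m\times R^{3m-1}$ and volumes $D_i$.

- A *cloud*. It has one point at $(a,z)$ for each value of $z$, with volume equal to the probability of that value. The point at $(a,0)$ is called $o_a$.
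- A *site* at $((\frac12+\delta)a,\,0)$, with volume $q$.
- For each of the $2(m-1)$ vectors $a'\in\mathcal E$ orthogonal to $a$, a *twin* $[a,a']$ at $((\frac12+\delta)a+(\frac12-\delta)a',\,0)$, with volume $b$.

The total volume $M$ lies in $[2m,3m]$, and $\sum_iD_iX_i=0$. By symmetry under signed permutations, the first $m\times m$ block of $\sum_iD_iX_iX_i^T$ equals $sI$. Here $s\in[2,3]$, and $s$ does not depend on the law of $z$. Take $z$ from lemma 10 with this $s$. Then $\sum_iD_iX_iX_i^T=sI$, so the $K$ coordinates of
$$x_i=\big(1,\sqrt{M/s}\,X_i\big)$$
are $\pi$-orthonormal.

Let $\Delta$ consist of the $2m$ clouds and the $2m$ *stars*, where the star of $a$ is its site together with all twins $[a,a']$. The centroid of a cloud is $(a,0)$, and the centroid of a star is its site. Every point is strictly closer to its own centroid than to any other.

**$\Delta$ is the unique minimizer** We use a linear programming dual certificate of the kind used in [2]. Let $cost$ denote the $K$-means cost of the positions $X_i$ with weights $D_i$. It is proportional to $dist_x$.

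Give each point a price $\alpha_i$, equal to its squared distance from its centroid plus a slack. The slack is $\theta$ for cloud points, $\delta$ for twins, and
$$\sigma_0=\frac{\theta-2(m-1)b\delta}q\in\Big(0,\frac1{400}\Big]$$
for sites. The volume weighted slack of every cluster is $\theta$, so $\sum_iD_i\alpha_i=cost(\Delta)+K\theta$. For a candidate center $Y$, define
$$G(Y)=\sum_iD_i\big(\alpha_i-|X_i-Y|^2\big)_+ .$$

We show below that $G(Y)\le\theta$, with strict inequality unless $Y$ is a centroid of $\Delta$. This suffices. Indeed, any clustering $\Delta'$ with centroids $Y_1,\dots,Y_K$ has
$$cost(\Delta')\ge\sum_iD_i\alpha_i-\sum_kG(Y_k)\ge cost(\Delta).$$
Equality forces every $Y_k$ to be a centroid of $\Delta$. Since each point is strictly closest to its own centroid, it then forces $\Delta'=\Delta$.

Write $Y=(\xi,\zeta)$. The cloud of $a$ contributes
$$E\big(\theta-|\xi-a|^2-|\zeta|^2+2\langle z,\zeta\rangle\big)_+$$
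to $G(Y)$. Call this cloud *far* if $|\xi-a|>1/8$. By (9), all far clouds together contribute at most $\gamma\min(|\zeta|^2,1)$. A twin has price $\frac14+\delta^2$, so it contributes only if it lies within $0.51$ of $Y$. A site contributes only if it lies within $\sqrt{\sigma_0}\le1/20$ of $Y$.

*Case 1: $|\xi-a|\le1/8$ for some $a$.* All other clouds are far. Sites are at distance at least $0.49$ from $(a,0)$, and twins at least $0.7$, so neither contributes.

Let $\rho=|Y-(a,0)|^2$, and let $\beta$ be the probability that the bracket for cloud $a$ is positive. By (8) and $Ez=0$, this cloud contributes at most
$$\beta(\theta-\rho)+2\sqrt{\gamma\rho\min(\beta,1-\beta)}.$$
If $\rho\le\theta/2$, this is at most
$$\theta-\rho-(1-\beta)\frac\theta2+2\sqrt{\gamma\rho(1-\beta)}\le\theta-\rho+\frac{2\gamma\rho}\theta .$$
Adding the far clouds gives $G(Y)\le\theta-\rho/2$. If $\rho>\theta/2$, the contribution is at most
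$$\beta\Big(\theta-\frac\rho2\Big)+\Big(2\sqrt{\gamma\rho\beta}-\frac{\beta\rho}2\Big)\le\frac{3\theta}4+2\gamma .$$
Then $G(Y)\le15\gamma<\theta$.

*Case 2: $Y$ is the site of $a$ displaced by a vector $v$ with $|v|^2\le\sigma_0$.* All clouds are far, and no other site contributes. Twins other than $[a,a']$ and $[a',a]$ are at distance at least $0.86$ from the site, so they do not contribute either.

Put $t_{a'}=\langle v,(a',0)\rangle$. The bracket for the twin $[a,a']$ is
$$\big(\delta+(1-2\delta)t_{a'}-|v|^2\big)_+\le\delta+(1-2\delta)t_{a'}+t_{a'}^2/\delta .$$
For the twin $[a',a]$, keep only the $a'$ coordinate of the distance. Its bracket is at most
$$\big(\tfrac14+\delta^2-(\tfrac12+\delta-t_{a'})^2\big)_+\le(2|t_{a'}|-\delta)_+\le t_{a'}^2/\delta .$$
Since $\sum_{a'}t_{a'}=0$ and $\sum_{a'}t_{a'}^2\le2|v|^2$,
$$G(Y)\le q(\sigma_0-|v|^2)+2(m-1)b\delta+\frac{4b}\delta|v|^2+\gamma|v|^2=\theta-\Big(\frac q2-\gamma\Big)|v|^2 .$$

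*Case 3: all other $Y$.* All clouds are far, and no site contributes. If the twin $[a,a']$ contributes, then
$$2\big\langle\xi,(\tfrac12+\delta)a+(\tfrac12-\delta)a'\big\rangle>|\xi|^2+\tfrac14\ge|\xi| .$$
So $\langle\xi,a\rangle$ or $\langle\xi,a'\rangle$ exceeds $|\xi|/2$. At most three elements of $\mathcal E$ have this property. Hence at most $12m$ twins contribute, each at most $b/3$, and $G(Y)\le\gamma+4mb\le5\gamma<\theta$.

**The similarities** Let $\kappa=b\delta$ and $\mu=8m\kappa$. Start from $S_{ij}=\mu D_iD_j/M$ for $i\ne j$.

For each unordered orthogonal pair $\{a,a'\}$, the points $o_a,[a,a'],[a',a],o_{a'}$ lie in this order on a segment. They divide it into fractions $\ell_e=\frac12-\delta,\;2\delta,\;\frac12-\delta$. Add $\kappa/\ell_e$ to each of the three edges of this path, and subtract $\kappa$ from the edge joining $o_a$ and $o_{a'}$. That edge stays positive, since its weight was at least $\mu(2/3)^2/(3m)>\kappa$.

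The off-diagonal row sum is at most $\mu b+b/2+3\kappa$ at a twin, at most $\mu D_i+\mu$ at $o_a$, and at most $\mu D_i$ elsewhere. Each of these is less than $D_i$. So we can choose positive diagonal entries that make the row sums equal to $D_i$.

Let $f$ be any function with $\sum_iD_if_i=0$, and write $\partial_ef$ for its increments along a path. Then
$$\frac12\sum_{i,j}S_{ij}(f_i-f_j)^2=\mu\sum_iD_if_i^2+\kappa\sum_{\text{paths}}\Big[\sum_e\frac{(\partial_ef)^2}{\ell_e}-\Big(\sum_e\partial_ef\Big)^2\Big]. \tag{11}$$
By Cauchy–Schwarz, each bracket is nonnegative. It vanishes when the increments are proportional to the $\ell_e$, which is the case for every coordinate of $X$. Thus all nontrivial eigenvalues of $I-P$ are at least $\mu$, and the $K-1$ coordinates of $X$ are eigenvectors with eigenvalue $\mu$.

Finally, add $\tau D_iD_j\langle X_i,X_j\rangle/s$ to every $S_{ij}$, with $0<\tau<\mu$ small enough that all entries stay positive. This preserves the row sums, lowers these $K-1$ eigenvalues to $\mu-\tau$, and leaves the others unchanged. Hence $0<\mu_2=\dots=\mu_K<\mu_{K+1}$, and the spectral mapping equals $x$ up to an orthogonal transformation.

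**The claimed bounds** The eigenvalues satisfy
$$l(K)\le4m\mu=32m^2b\delta=\phi^2\gamma/25\le C\phi^2/H_0 .$$

Each star has volume at most $2q$. It is left by $2(m-1)$ edges joining $[a,a']$ to $[a',a]$. Each of these has weight at least $\kappa/(2\delta)=b/2$, because the two positions have positive inner product. So every star has conductance at least $(m-1)b/(2q)\ge\phi/25600$, and $MNCut(\Delta)\ge cK\phi$.

Every volume is at least $\min(b,\,4^{-\Lambda_0/4}m^{-C})$. Therefore
$$\Lambda\le0.35\,\Lambda_0+\log\Lambda_0+C\log(K/\phi),$$
which is at most $\Lambda_0$ when the constant in the hypothesis is large enough.

For the last assertion, choose $K-1$ points that lie on no path. The sites and the cloud points with $z\ne0$ provide enough of them. Make each a singleton cluster, and put all other points in one cluster. The indicators of these clusters are constant on every path. By (11), at $\tau=0$ this clustering has
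$$MNCut=\mu\sum_k(1-p_k)=(K-1)\mu .$$
Since $l(K)=(K-1)(\mu-\tau)$, its $gap/l(K)$ tends to $0$ with $\tau$. Q.E.D.
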